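# On the Number of Nonconvex Variables in Constrained Global Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many global optimization methods require that the problem become convex once a few variables are fixed. We ask how few these variables can be made by a smooth change of coordinates.

Consider a $C^\infty$ nonlinear program with compact feasible set, linearly independent active gradients and nondegenerate Kuhn–Tucker points. Let $k$ be the largest number of negative eigenvalues of the reduced Hessian at a Kuhn–Tucker point. We prove that, after a change of coordinates and a monotone rescaling of the inequality constraints, the problem is convex in all but at most $2k+1$ variables. The bound does not depend on the dimension, the number of constraints or the number of local minima. At least $k$ variables are always needed.

We then show that $2k+1$ is attained for $k=0,1$, and that for no $k$ can it be lowered by more than $\log_2(k+1)$. These are existence results, and they do not give an efficient way to find the coordinates.

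**Key words.** Constrained global optimization, low rank nonconvexity, hidden convexity, Kuhn–Tucker points, Morse index.

## 1. Introduction

We deal with the nonlinear program

$$\text{minimize } f(x)\quad\text{s.t.}\quad g(x)\le 0,\quad h(x)=0, \tag{P}$$

where $f:\mathbb R^n\to\mathbb R$, $g:\mathbb R^n\to\mathbb R^m$ and $h:\mathbb R^n\to\mathbb R^q$, $q<n$, are smooth (that is, $C^\infty$). Its feasible set is denoted by $\mathcal F$.

Lucidi [1, Theorem 3], extending a result of Gabrielsen [2] by means of an exact penalty function, showed that a condition on the Kuhn–Tucker (K–T) points alone can make (P) easy. Under compactness and regularity assumptions, if $\mathcal F$ is connected and all K–T points are strict local minimizers, then there is only one of them. This criterion gives no information as soon as a single saddle is present.

For problems with many local minima, difficulty is usually measured in a different way. One looks for a splitting $(u,v)$ of the variables, with $u\in\mathbb R^r$, such that the problem is convex in $v$ for each fixed $u$. The global search is then confined to $\mathbb R^r$. This structure underlies generalized Benders decomposition [3] and the methods for low rank nonconvex problems [4]. The number $r$ depends on the coordinates, and we call $\nu(P)$ its least value over all smooth coordinate systems (see Definition 1).

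In this paper we show that $\nu(P)$, too, is governed by the K–T points. The *index* of a K–T point is the number of negative eigenvalues of the Hessian of the Lagrangian on the tangent space of the active constraints. Suppose that $\mathcal F$ is compact, that the active gradients are linearly independent and that the K–T points are nondegenerate. If $k$ is the largest index, we prove that

$$k\le \nu(P)\le 2k+1. \tag{1}$$

No curvature assumption is made away from the finitely many K–T points. For example, if all saddles have index one, then the problem has at most three nonconvex variables, however many variables and local minima it has. Under our assumptions, the class singled out in [1] is the bottom case $\nu(P)=0$.

Both sides of (1) are sharp or nearly so. The lower bound is attained for every $k$, and the upper bound for $k=0,1$. For every $k\ge2$ there are problems with $\nu(P)\ge 2k+1-\alpha(k)$, where $\alpha(k)\le\log_2(k+1)$ is the number of ones in the binary expansion of $k$.

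Earlier work on changes of variables mainly concerns complete convexification; see [5, 6] and, for algorithms, [7]. For unconstrained functions whose stationary points are all global minimizers, global quadratic normal forms are given in [8] and, under a Polyak–Łojasiewicz inequality, in [9]. Our use of a flow to spread a local normal form follows these works, which do not allow saddles. The lower bound in (1) is an elementary count of eigenvalues; compare [10] for the unconstrained case.

Morse theory for nonlinear programs [11] shows that the feasible sublevel sets have the homotopy type of complexes of dimension at most $k$, but it does not produce convexity. The number $2k+1$ comes from general position, as in Whitney's embedding theorem. The closest topological precedent is the theory of thickenings [12], in which a high-dimensional manifold with handles of low index splits off a disc factor. Here such a splitting must also make the objective and all the constraints convex along the discs. We know of no earlier upper bound on $\nu(P)$ in terms of the index.

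Section 2 contains the definitions, the lower bound and a local normal form. In Section 3 we build a descent flow whose attractor lies in a smooth manifold of dimension $2k+1$. In Section 4 we convexify the problem in a thin tube around this manifold and stretch the tube over $\mathcal F$. Section 5 deals with sharpness. The Appendix states the published theorems that we use.

## 2. Nonconvex Variables and the Index

Let $L(x,\lambda,\mu):=f(x)+\lambda'g(x)+\mu'h(x)$ and $I_0(x):=\{i:g_i(x)=0\}$. A point $z\in\mathcal F$ is a *K–T point* if $\nabla_xL(z,\lambda,\mu)=0$ for some $\mu$ and some $\lambda\ge0$ with $\lambda'g(z)=0$. The set of these points is denoted by $\mathcal K$. The *reduced Hessian* at $z$ is the restriction of $\nabla^2_xL(z,\lambda,\mu)$ to

$$T(z):=\{\xi:\ \nabla h(z)'\xi=0,\ \ \nabla g_i(z)'\xi=0 \text{ for } i\in I_0(z)\}.$$

The following hypotheses are in force throughout.

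**ASSUMPTION A1.** *The set $\mathcal F$ is nonempty and compact.*

**ASSUMPTION A2.** *At each point of $\mathcal F$, the gradients of the equality constraints and of the active inequality constraints are linearly independent.*

**ASSUMPTION A3.** *At each $z\in\mathcal K$ we have $\lambda_i>0$ for all $i\in I_0(z)$, and the reduced Hessian is nonsingular.*

Assumption A2 is the regularity condition of [1]. Assumption A3 is not needed in [1], but it is generic: given A2, it holds for almost every linear perturbation of $f$ (see [11, 13]). Under A1–A3 the set $\mathcal K$ is finite and nonempty. We write $\operatorname{ind}(z)$ for the number of negative eigenvalues of the reduced Hessian, and we put

$$k:=\max_{z\in\mathcal K}\operatorname{ind}(z),\qquad d:=n-q .$$

Near $\mathcal F$, the equation $h=0$ defines a manifold $M$ of dimension $d$. We set

$$\mathcal F^\circ:=\{x\in M: g_i(x)<0\ \ \forall i\},\qquad \mathcal F_\eta:=\{x\in M:g_i(x)\le\eta\ \ \forall i\}.$$

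After shrinking $M$, the sets $\mathcal F_\eta$ with small $\eta>0$ are compact and form a basis of neighborhoods of $\mathcal F$ in $M$.

**DEFINITION 1.** Let $0\le r<d$. Problem (P) is *convex up to $r$ variables* if there exist

- an open set $\Omega\subseteq\mathbb R^r\times\mathbb R^{d-r}$,
- a smooth diffeomorphism $\Psi$ of $\Omega$ onto a neighborhood of $\mathcal F$ in $M$,
- a smooth, convex, nondecreasing function $\theta:\mathbb R\to\mathbb R$ with $\theta(0)=0$ and $\theta'(0)>0$,

such that, for each $u\in\mathbb R^r$:

(i) the section $\Omega_u:=\{v:(u,v)\in\Omega\}$ is convex;

(ii) $f(\Psi(u,\cdot))$ has a positive definite Hessian on $\Omega_u$;

(iii) all the functions $\theta(g_i(\Psi(u,\cdot)))$ are convex on $\Omega_u$.

The least such $r$ is denoted by $\nu(P)$. If there is none, we put $\nu(P):=d$.

The constraints $\theta(g_i)\le0$ and $g_i\le0$ give the same feasible set and the same K–T points. Some rescaling has to be allowed, since $g_i$ may have a strict local maximum inside $\mathcal F$, which no change of variables can remove.

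**PROPOSITION 1.** *We have $\nu(P)\ge k$.*

*Proof.* Since $k\le d$, we may assume that (P) is convex up to $r$ variables. Let $z\in\mathcal K$. The function $f+\sum_i\lambda_i\theta(g_i)/\theta'(0)$ is stationary at $z$ on $M$, so its Hessian there does not depend on the chart. This Hessian is positive definite on a subspace of codimension $r$, and it agrees with the reduced Hessian on $T(z)$. Hence $\operatorname{ind}(z)\le r$. □

The next result is a variant of the local normal forms of [11], combined with the classical exponential rescaling of constraints [14]. For a vector field $V$ and a function $\psi$, we write $V\psi$ for the derivative of $\psi$ along $V$.

**PROPOSITION 2.** *Replace each $g_i$ by $(\exp(\kappa g_i)-1)/\kappa$, with $\kappa$ large enough. Then each $z\in\mathcal K$ is the center of a chart $y=(p,w)\in\mathbb R^j\times\mathbb R^{d-j}$ of $M$, with $j=\operatorname{ind}(z)$, in which*

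$$\begin{aligned} g_i&=\ell_i(w)+Q(y)+O(\|y\|^3),\qquad i\in I_0(z),\\ f&=f(z)+\ell_0(w)+\lambda_0Q(y)+O(\|y\|^3).\end{aligned} \tag{2}$$

*Here $Q(y)=\|w\|^2-\|p\|^2$, the $\ell_i$ with $i\in I_0(z)$ are independent linear forms, $\ell_0=-\sum_{i\in I_0(z)}\lambda_i\ell_i$ and $\lambda_0=1+\sum_{i\in I_0(z)}\lambda_i$. Near $z$, the vector field $V=(p,-w)$ satisfies*

$$-Vg_i\ge g_i+\tfrac12\|y\|^2\quad (i\in I_0(z)),\qquad -Vf\ge\ell_0(w)+\|y\|^2, \tag{3}$$

$$-Vf\ge\|y\|^2\quad\text{on }\mathcal F. \tag{4}$$

*Proof.* Take any chart centered at $z$, and let $H$ be the Hessian of $f+\lambda'g$ at $z$. The replacement leaves the multipliers and the reduced Hessian unchanged, and it adds $\kappa\sum_i\lambda_i(dg_i)^2$ to $H$.

Let $T_-\subseteq T(z)$ be a maximal subspace on which $H$ is negative definite. Let $T_+$ be its $H$-orthogonal complement in the tangent space of $M$; it does not depend on $\kappa$. By A3, $H$ is positive definite on $T_+\cap T(z)$ and the active multipliers are positive. Hence $H$ is positive definite on $T_+$ for large $\kappa$.

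Choose linear coordinates $p$ on $T_-$ and $w$ on $T_+$ such that $\frac12H[y,y]=(2\lambda_0-1)Q(y)$. The active differentials $dg_i=\ell_i$ depend on $w$ only. By A2, there is a quadratic map $\Gamma$ with values in $T_+$ such that

$$\ell_i(\Gamma(y))=Q(y)-\tfrac12\nabla^2g_i(0)[y,y],\qquad i\in I_0(z).$$

The substitution $y\mapsto y+\Gamma(y)$ gives the first line of (2). It does not change $H$, so the second line follows.

Since $-VQ=2\|y\|^2$, we have

$$-Vg_i=g_i-Q+2\|y\|^2+O(\|y\|^3),\qquad -Vf=\ell_0(w)+2\lambda_0\|y\|^2+O(\|y\|^3),$$

which gives (3). On $\mathcal F$, (2) yields $\ell_0(w)\ge-(\lambda_0-1)\|y\|^2+O(\|y\|^3)$, and (4) follows. □

In Sections 3 and 4 the constraints are rescaled in this way, and these charts are fixed.

## 3. The Core of a Descent Field

A *descent field* is a smooth, compactly supported vector field $V$ on $M$ that equals $(p,-w)$ near each K–T point and satisfies

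$$Vf(x)<0,\qquad Vg_i(x)<0\ \ (i\in I_0(x)),\qquad\text{for all }x\in\mathcal F\setminus\mathcal K. \tag{5}$$

Its flow is denoted by $\varphi_t$. Its *core* $S$ is the compact set of points whose entire trajectory lies in $\mathcal F$. For $z\in\mathcal K$, the *unstable manifold* $W(z)$ is the union of the forward images of a small disc $\{w=0\}$ around $z$. It is an immersed manifold of dimension $\operatorname{ind}(z)$.

We write $\dim Z\le s$ if $Z$ is covered by countably many smooth images of manifolds of dimension at most $s$. For $s<0$ this means that $Z$ is empty. Sard's theorem, tubular neighborhoods and isotopy extension are used as in [15].

**PROPOSITION 3.** *Descent fields exist. For each of them there is $\eta_0>0$ such that:*

*(a) $\mathcal F_\eta$ is forward invariant for $0\le\eta\le\eta_0$, and each half trajectory contained in $\mathcal F$ converges to a K–T point;*

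*(b) $S=\bigcup_{z\in\mathcal K}W(z)$, so that $\dim S\le k$; moreover $S\setminus\mathcal K\subseteq\mathcal F^\circ$;*

*(c) $S=\bigcap_{t\ge0}\varphi_t(\mathcal F_{\eta_0})$, so that $S$ is asymptotically stable and attracts $\mathcal F_{\eta_0}$ uniformly.*

*Proof.* At $x\in\mathcal F\setminus\mathcal K$, Assumption A2 and Gordan's theorem give a tangent vector satisfying (5). Any smooth extension of it satisfies (5) at nearby feasible points. Near $\mathcal K$ we use (3) and (4). Since (5) is a convex condition on $V$, a partition of unity produces a descent field.

By (3) and compactness, there is $\eta_0>0$ such that $Vg_i<0$ at all points of $\mathcal F_{\eta_0}\setminus\mathcal K$ where $g_i\ge0$. This gives the invariance in (a). Convergence follows because $\mathcal K$ is finite and $f$ decreases strictly along nonconstant trajectories in $\mathcal F$.

By (2), small discs $\{w=0\}$ are feasible, so $W(z)\subseteq S$. Conversely, a trajectory in $S$ converges backward to some $z\in\mathcal K$, and the form of $V$ near $z$ forces it to lie in $W(z)$. If $x\in\mathcal F\setminus\mathcal K$ has an active constraint, then its backward trajectory leaves $\mathcal F$ by (5). This proves (b).

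The intersection in (c) is compact and invariant, and it contains $S$. At a maximum point of $g_i$ on it we have $Vg_i=0$, so the maximum is not positive. Hence the intersection lies in $\mathcal F$ and equals $S$. □

Although $\dim S\le k$, the core need not lie in a smooth manifold of small dimension, because its sheets may reach a K–T point from many independent directions. We shall turn these sheets into a common subspace as they approach the point. The next proposition provides the required motion.

**PROPOSITION 4.** *Let $Z\subset\mathbb R^a$ be compact with $\dim Z\le s$, where $s\ge0$, and let $e\ge1$ satisfy $2s<a-e$. Let $v$ be a submersion of a neighborhood of $Z$ into $\mathbb R^e$ that vanishes on $Z$. Let $v_0$ be a submersion of a neighborhood of a point $\omega_0$ into $\mathbb R^e$, with $v_0(\omega_0)=0$. Then there is a compactly supported smooth isotopy $\xi_t$ of $\mathbb R^a$, with $\xi_0=\mathrm{id}$, such that $v_0\circ\xi_1=v$ near $Z$.*

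*Proof.* Put $l:=a-e$. The $e\times a$ matrices of rank less than $e$ form a finite union of manifolds of codimension at least $l+1$. Consider the matrices $A$ such that $(1-t)\,dv(x)+tA$ has rank less than $e$ for some $x\in Z$ and $t\in(0,1]$. They form a set of dimension at most $(s+1)+ea-(l+1)<ea$. We choose $A$ outside this set, and we shrink the domain of $v$ so that all the segments from $dv(x)$ to $A$ have full rank.

Let $Y:=v^{-1}(0)$, a manifold of dimension $l$. We delete a point not in $Z$ from each of its compact components.

Taking the last $e$ rows defines a fiber bundle from $GL(a)$ onto the $e\times a$ matrices of full rank. Hence the segments lift to a homotopy $B_t:Y\to GL(a)$ in which $B_1$ is constant with positive determinant. The first $l$ rows of $B_0$ restrict to a trivialization of $TY=\ker dv$. By Theorem A, this trivialization is homotopic to the differential of an immersion $u:Y\to\mathbb R^l$.

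Extend $u$ to a thin tubular neighborhood of $Y$, on which $J:=(u,v)$ is an immersion. A matrix with last rows $dv(x)$ is invertible exactly when its first $l$ rows are invertible on $T_xY$. It follows that $dJ$ is homotopic along $Y$ to $B_0$, and therefore to the identity matrix. By Theorem A again, $J$ is joined to the inclusion by a homotopy of immersions.

We now make three changes, each of which is a homotopy of immersions near $Z$.

First, we add to $u$ a small linear map $\Delta$ so that it becomes injective on $Z$. This is possible because each pair of distinct points of $Z$ excludes an affine space of maps $\Delta$ of codimension $l>2s$.

Second, we multiply $u$ by a small positive number, so that $J(Z)$ is close to the origin.

Third, we compose $J$ with an orientation preserving embedding $\iota$ of a ball around the origin such that $v_0(\iota(u,v))=v$. Such an embedding exists because $v_0$ is a submersion and $l\ge1$.

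The result is a smooth homotopy of immersions $J_t$ near $Z$, where $J_0$ is the inclusion, $J_1$ is injective on $Z$ and $v_0\circ J_1=v$. Since $2s+1<a$, the same count shows that adding $t(1-t)\Delta$, for almost any small linear map $\Delta:\mathbb R^a\to\mathbb R^a$, makes every $J_t$ injective on $Z$. By compactness, all the $J_t$ are then embeddings of one neighborhood of $Z$. Isotopy extension gives $\xi_t$. □

The following proposition is the main step of the paper.

**PROPOSITION 5.** *Suppose that $e:=d-2k-1\ge1$. Then there are a descent field, with core $S$, and a submersion $v$ of a neighborhood of $S$ into $\mathbb R^e$, such that $v=0$ on $S$ and $v=A_zw$ near each $z\in\mathcal K$, for some matrix $A_z$.*

*Proof. Step 1: induction on the level.* Put $S_c:=S\cap\{f\ge c\}$. We call a level $c$ *good* if there is a submersion $v$ of a neighborhood $O$ of $S_c$ into $\mathbb R^e$ that vanishes on $S\cap O$ and has the form $A_zw$ near each K–T point in $S_c$.

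Levels above $\max_{\mathcal K}f$ are good, since $S_c$ is then empty. By compactness, any level slightly below a good one is good. It is therefore enough to prove the following statement. If $c\in f(\mathcal K)$, if $c_1>c$ is good, and if $(c,c_1]$ does not meet $f(\mathcal K)$, then $V$ can be changed so that $c$ is good.

Fix $c'\in(c,c_1)$ and assume, as we may, that $O\subseteq\{f>c'\}$. All changes will be made in $\{f<c'\}$, so they do not affect $S\cap O$.

Let $\Sigma:=O\cap\mathcal F^\circ\cap\{f=c_1\}$. On the open set $\hat O:=\bigcup_{t>0}\varphi_t(\Sigma)$ we define

$$\hat v(\varphi_t(x)):=v(x),\qquad x\in\Sigma,$$

always using the current field. The set $\hat O$ contains every point of $S\setminus\mathcal K$ with $c\le f<c_1$, and $\hat v$ vanishes on $S\cap\hat O$. On $S\cap\Sigma$ we have $dv(V)=0$, so there the limit of $d\hat v$ equals $dv$. Consequently $\hat v$ is a submersion at all points of $S\cap\hat O$.

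We claim that $V$ can be changed so that each $z\in\mathcal K$ with $f(z)=c$ has the following property, for some matrix $A_z$ of rank $e$.

(∗) *Every $x=(p,w)\in S$ with $w\ne0$ that is close enough to $z$ lies in $\hat O$, and $\hat v=A_zw/\|w\|$ in a neighborhood of $x$.*

Assume (∗). Then $A_zw=0$ on $S$ near $z$, and $d\hat v=\|w\|^{-1}A_z\,dw$ at the points in (∗). Use a partition of unity to combine $v$ on $O\cap\{f>c_1-\delta\}$, $\hat v$ on $\hat O$, and $A_zw$ near each $z$.

All these maps vanish on $S$. Hence, at points of $S$, the differential of the combination is a convex combination of their differentials. It has full rank near $z$ by the formula for $d\hat v$, and near $\Sigma$ if $\delta$ is small. Thus $c$ is good, and it remains to prove the claim.

*Step 2: localization.* Around the K–T points at level $c$, take disjoint closed coordinate balls in $\{f<c'\}$. We take them so small that $V=(p,-w)$, that (3) and (4) hold, and that the constraints inactive at the center are negative.

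A feasible trajectory that crosses the outer half of such a ball lowers $f$ by at least a fixed amount. Hence, for small $\rho$, a feasible trajectory that leaves one of the boxes $\{\|p\|\le2\rho,\ \|w\|\le2\rho\}$ never meets any of them again. This stays true for every descent field obtained by changing $V$ inside the boxes. We can therefore treat each point $z$ separately.

Let $j:=\operatorname{ind}(z)$ and $a:=d-j-1$. We write the points of the cylinder $\mathcal C:=\{\|w\|=\rho,\ \|p\|<2\rho\}$ as $(\omega,\bar p)$, where $\omega=w/\rho$ lies in the unit sphere $\mathbb S^a$ and $\bar p=p$. Put

$$Z:=\{\omega:(\omega,0)\in S\cap\mathcal C\}.$$

The trajectories through $Z\times\{0\}$ converge to $z$. So $f>c$ on this compact set, and it lies in $\hat O$.

*Step 3: general position.* We first arrange that

$$\dim Z\le s:=k-1-j,\qquad \hat v(\cdot,0)\text{ is a submersion near }Z. \tag{6}$$

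Since $V$ is transverse to $\mathcal C$, the restriction of $\hat v$ to $\mathcal C$ is a submersion near $Z\times\{0\}$. Its zero set there is a manifold. Also, each unstable manifold meets $\mathcal C$ in an immersed manifold of dimension at most $k-1$. By Sard's theorem, the projections of all these manifolds onto the variable $\bar p$ have a common regular value $p_0$, arbitrarily close to $0$.

Translate $\mathcal C$ by $-p_0$ near $Z\times\{0\}$, using a fixed cutoff supported in $\mathcal F^\circ$. This small isotopy of $\mathcal C$ is realized by a small change of $V$ just upstream of $\mathcal C$, as in [16, Lemma 4.7]. The change is supported in a fixed compact subset of $\mathcal F^\circ\setminus\mathcal K$, so (5) persists for small $p_0$. Afterwards $0$ is a regular value, and (6) holds.

The backward trajectory of a point $(p,w)$ near $z$, with $w\ne0$, meets $\mathcal C$ at $\bar p=\|w\|p/\rho$, which is small. So, if $Z$ is empty, (∗) holds vacuously. From now on we assume that $Z\ne\emptyset$, which implies $s\ge0$.

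*Step 4: a slow twist.* If $I_0(z)\ne\emptyset$, let

$$D:=\{\omega\in\mathbb S^a:\ell_i(\omega)<0\text{ for }i\in I_0(z)\}.$$

By (2), this set contains $Z$ when $\rho$ is small, and central projection maps it onto an open convex subset of $\mathbb R^a$. If $I_0(z)=\emptyset$, let $D$ be the sphere with one point outside $Z$ removed. In both cases $D$ is diffeomorphic to $\mathbb R^a$.

Choose $\omega_0\in D$ and a matrix $A_z$ of rank $e$ with $A_z\omega_0=0$. Then $\omega\mapsto A_z\omega$ is a submersion at $\omega_0$. Since $a-e=2k-j>2s$, Proposition 4 gives an isotopy $\xi_t$ of $D$ with $A_z\xi_1(\omega)=\hat v(\omega,0)$ near $Z$.

We extend this identity to small $\bar p$. Identify $D$ with $\mathbb R^a$. By (6) and the implicit function theorem, the equation

$$\hat v\big(\omega+\nabla_\omega\hat v(\omega,0)\,\vartheta,\ 0\big)=\hat v(\omega,\bar p)$$

has a smooth solution $\vartheta(\omega,\bar p)\in\mathbb R^e$ near $Z\times\{0\}$, with $\vartheta(\omega,0)=0$. Cutting off the displacement $\nabla_\omega\hat v(\omega,0)\vartheta$ away from $Z$, we obtain diffeomorphisms $\pi_{\bar p}$ of $D$ for small $\bar p$, with $\pi_0=\mathrm{id}$. The isotopies $\xi_{t,\bar p}:=\xi_t\circ\pi_{t\bar p}$ satisfy

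$$A_z\,\xi_{1,\bar p}(\omega)=\hat v(\omega,\bar p)\quad\text{near }Z\times\{0\}. \tag{7}$$

Reparametrize them to be stationary near $t=0$ and $t=1$. Let $X(t,\omega,\bar p)$ be their velocity field, cut off outside a neighborhood of $\bar p=0$. It is smooth, bounded and tangent to the sphere. It vanishes unless $0<t<1$ and $\omega$ lies in a fixed compact subset of $D$.

Let $\chi(p)$ be a cutoff equal to $1$ for $\|p\|\le\rho$ and supported in $\|p\|<2\rho$. For $T>0$, we add to $V$ the field

$$E(p,w):=\left(0,\ \ \chi(p)\,\frac{\|w\|}{T}\,X\Big(\frac1T\log\frac{\rho}{\|w\|},\ \frac{w}{\|w\|},\ \frac{\|w\|}{\rho}\,p\Big)\right).$$

It vanishes unless $\rho\exp(-T)<\|w\|<\rho$.

Under $V+E$, the quantities $p$ and $\|w\|$ evolve as before, so $\|w\|p/\rho$ is constant. Consider the trajectory that starts from $(\omega,\bar p)\in\mathcal C$ at time $0$, with $\bar p$ small. As long as $\|p\|\le\rho$, its direction $w/\|w\|$ equals $\xi_{t/T,\bar p}(\omega)$ for $t\le T$, and it is constant afterwards. A point of $S$ close to $z$, with $w\ne0$, comes from a point of $\mathcal C$ close to $Z\times\{0\}$. Hence (7) gives (∗), provided that $V+E$ is a descent field.

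*Step 5: the twist preserves descent.* We have $\|E\|\le C\|w\|/T$, where $C$ denotes constants that do not depend on $T$.

If $I_0(z)=\emptyset$, then $\|\nabla f\|\le C\|y\|$. Thus $|Ef|\le C\|y\|^2/T$, which is dominated by (4) for large $T$.

If $I_0(z)\ne\emptyset$, there is $\gamma>0$, independent of $T$, such that on the support of $E$

$$\ell_i(w)\le-\gamma\|w\|\quad(i\in I_0(z)),\qquad \ell_0(w)\ge\gamma\|w\|.$$

By (3) we have $-Vf\ge\gamma\|w\|$, whereas $|Ef|\le C\|w\|/T$. At a point of the support where $g_i=0$, (2) gives $\gamma\|w\|\le-\ell_i(w)\le C\|y\|^2$. Therefore $|Eg_i|\le C\|y\|^2/T$, whereas $-Vg_i\ge\frac12\|y\|^2$.

So $V+E$ satisfies (5) for large $T$, and the claim is proved. □

## 4. Convexity in All but $2k+1$ Variables

In the next two propositions we assume that one of the following holds:

$$r=2k+1<d,\qquad\text{or}\qquad r=0\ \text{ and }\mathcal K\text{ is a single point of index }0. \tag{8}$$

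We begin by convexifying the problem near the core.

**PROPOSITION 6.** *Assume (8). There are a descent field $V$ with core $S$, a number $\eta_1>0$, and a chart $(u,v)$ mapping a neighborhood of $S$ onto $U\times\{\|v\|<\rho\}\subseteq\mathbb R^r\times\mathbb R^{d-r}$, such that:*

*(a) $S\subseteq\{v=0\}$, and $V=(V_0(u),-v)$ in the chart;*

*(b) $\nabla^2_{vv}f$ is positive definite in the chart;*

*(c) for each $u\in U$ and each $i$, either $\nabla^2_{vv}g_i(u,\cdot)$ is positive definite on the whole ball, or $g_i(u,\cdot)\le-\eta_1$ on the whole ball.*

*Proof.* Let $e:=d-r$. In the first case of (8), take $V$ and $v$ from Proposition 5. In the second case, take any descent field and $v=w$. The zero set $N$ of $v$ is a manifold of dimension $r$ that contains $S$.

A neighborhood of $S$ in $N$ is covered by one chart $u$. This is trivial if $r=0$. Otherwise, extend $v$ to a neighborhood of $S$ in $\mathbb R^n$ and apply Proposition 4 to $Z=S$ and the submersion $(h,v)$, with $v_0$ the projection onto the last $q+e$ coordinates. This is allowed because $2k<r=n-q-e$. The first $r$ components of $\xi_1$ give the chart.

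By a partition of unity, choose vector fields $X_1,\dots,X_e$ near $S$ that $dv$ maps to the standard basis of $\mathbb R^e$. Near each K–T point we take them constant, with zero $p$-component. For $x\in N$, let $\Theta(x,v)$ be the image of $x$ under the time one flow of $\sum_lv_lX_l$. Then $\Theta$ is a diffeomorphism of a neighborhood of $S\times\{0\}$ in $N\times\mathbb R^e$ onto a neighborhood of $S$.

By (2), $\nabla^2_{vv}(f\circ\Theta)(x,0)$ is positive definite for $x$ near $\mathcal K$. Let $\chi\ge0$ be a smooth function on $N$ that vanishes near $\mathcal K$, and replace $\Theta$ by

$$(x,v)\mapsto\varphi_{-\chi(x)\|v\|^2}\big(\Theta(x,v)\big).$$

At $v=0$ this leaves $\Theta$ and its differential unchanged, and it adds $-2\chi(x)Vf(x)\,I$ to the Hessian. The points of $S$ where the Hessian was not positive definite form a compact set on which $Vf<0$. Taking $\chi$ large on that set, we make the Hessian positive definite on all of $S$.

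We use $\Theta$ and $u$ to define the chart $(u,v)$. Let $V_0(u)$ be the $u$-component of $V$ at $(u,0)$, and put $\tilde V:=(V_0(u),-v)$. Then $\tilde V=V$ on $S$, because $S$ is invariant and lies in $N$. Also $\tilde V=V$ near $\mathcal K$, where $N$ and $\Theta$ are linear and $V=(p,-w)$.

Since $S\setminus\mathcal K\subseteq\mathcal F^\circ$, the field $\tilde V$ satisfies (5) near $S$. Using a cutoff, we obtain a descent field that equals $\tilde V$ near $S$. It has the same unstable manifolds as $V$, and hence the same core.

Finally we shrink the chart, so that (a) and (b) hold. Near $z\in\mathcal K$, the constraints in $I_0(z)$ have positive definite $v$-Hessians by (2), and the others are negative. On the rest of $S$ all constraints are negative. A further shrinking gives (c). □

We now stretch this tube along the trajectories until it covers $\mathcal F$. If the stretching accelerates fast enough, convexity in $v$ is preserved.

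**PROPOSITION 7.** *Assume (8). Then (P) is convex up to $r$ variables.*

*Proof. Step 1: constants.* Use the field and the chart of Proposition 6, and write $S=S_0\times\{0\}$. By Proposition 3(c), $S_0$ is asymptotically stable for $V_0$. Let $\beta$ be given by Theorem B, with $\beta=0$ if $r=0$, and put

$$b(u,v):=\beta(u)+\|v\|^2 .$$

After shrinking $U$, we can fix $b_0>0$ such that $\mathcal B:=\{b\le2b_0\}$ is a compact subset of the chart. We have $Vb<0$ on $\mathcal B\setminus S$, so the sublevel sets of $b$ in $\mathcal B$ are forward invariant.

The open set $\{b<b_0\}$ contains $\mathcal K$. By (5) and compactness, there are $\gamma>0$ and $0<\eta\le\frac13\min(\eta_0,\eta_1)$ such that, on $\mathcal F_{2\eta}\setminus\{b<b_0\}$,

$$Vf\le-\gamma,\qquad Vg_i\le-\gamma\ \text{ wherever }g_i\ge-2\eta. \tag{9}$$

Choose $T>0$ with $\varphi_T(\mathcal F_{2\eta})\subseteq\{b<b_0\}$. For $\psi\in\{f,g_1,\dots,g_m\}$, put $G(y,t):=\psi(\varphi_{-t}(y))$. Let $C$ bound the derivatives of orders one to three of all these functions on $\mathcal B\times[0,T]$.

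*Step 2: the change of variables.* Let $\Lambda>1/b_0$ be a large parameter. Put $\sigma(t):=0$ for $t\le b_0$ and, for $b_0<t<b_0+1/\Lambda$,

$$\sigma(t):=-\frac1\Lambda\log(1-\zeta(t)),\qquad \zeta(t):=\exp\Big(3-\frac{3}{\Lambda(t-b_0)}\Big).$$

This function is smooth and increases to $+\infty$. With $\varsigma=\Lambda(t-b_0)\in(0,1)$, we have $\zeta''/\zeta'=\Lambda(3-2\varsigma)/\varsigma^2\ge\Lambda$. Also $\sigma''=(\zeta''/\zeta')\sigma'+\Lambda\sigma'^2$. Hence

$$\sigma''\ge\Lambda(\sigma'+\sigma'^2),\qquad\sigma'\ge\Lambda\sigma, \tag{10}$$

where the second inequality follows from the first by integration.

Let $b_1$ be the point where $\sigma(b_1)=T$. On $\Omega_1:=\{b<b_1\}$ define

$$\tau(y):=\sigma(b(y)),\qquad\Psi(y):=\varphi_{-\tau(y)}(y).$$

Since $1-V\tau\ge1$, the map $\Psi$ is a local diffeomorphism.

It is also injective. Suppose that $\Psi(y)=\Psi(\tilde y)$ and $t:=\tau(\tilde y)-\tau(y)\ge0$. Then $\tilde y=\varphi_t(y)$. As $\tau$ does not increase along the flow, we get $t=0$.

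The image of $\Psi$ contains $\mathcal F_{2\eta}$. Indeed, for $x\in\mathcal F_{2\eta}$, the times $t\in[0,T]$ with $\varphi_t(x)\in\Omega_1$ form an interval, either $[0,T]$ or $(t_1,T]$. The function $t-\tau(\varphi_t(x))$ equals $T$ at the right end. At the left end it is nonpositive in the first case, and it tends to $t_1-T<0$ in the second. So it has a zero $t$, and then $\Psi(\varphi_t(x))=x$.

*Step 3: the Hessians.* We show that, for large $\Lambda$, each $y\in\Omega_1$ with $\Psi(y)\in\mathcal F_{2\eta}$ satisfies

$$\nabla^2_{vv}(f\circ\Psi)(y)\succ0,\qquad \nabla^2_{vv}(g_i\circ\Psi)(y)\succ0\ \text{ if }g_i(\Psi(y))\ge-2\eta. \tag{11}$$

If $b(y)\le b_0$, this follows from Proposition 6.

Let $b(y)>b_0$, and let $\psi$ be $f$ or one of the constraints covered by (11). By forward invariance, $\Psi(y)\notin\{b<b_0\}$. So (9) gives $G_t(y,\tau(y))\ge\gamma$. For a unit vector $\xi\in\mathbb R^{d-r}$, put $\delta:=2v'\xi$. The chain rule gives

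$$\nabla^2_{vv}(\psi\circ\Psi)[\xi,\xi]=G_{vv}[\xi,\xi]+2\sigma'\delta\,G_{vt}\xi+\sigma'^2\delta^2G_{tt}+G_t\,(\sigma''\delta^2+2\sigma').$$

We have $2C|\delta|\le\gamma+C^2\delta^2/\gamma$. If $\gamma\Lambda\ge\max(C,C^2/\gamma)$, then (10) shows that the last three terms add up to at least $\gamma\sigma'\ge\gamma\Lambda\tau(y)$. Moreover $G_{vv}(y,t)\succeq\nabla^2_{vv}\psi(y)-CtI$. Hence

$$\nabla^2_{vv}(\psi\circ\Psi)(y)\succeq\nabla^2_{vv}\psi(y)+(\gamma\Lambda-C)\,\tau(y)\,I. \tag{12}$$

This proves (11) whenever $\nabla^2_{vv}\psi(y)\succ0$.

By Proposition 6, the only remaining case is $\psi=g_i$ with $g_i(y)\le-3\eta$. Since $g_i(\Psi(y))\ge-2\eta$, we then have $\tau(y)\ge\eta/C$. So the right side of (12) is again positive definite for large $\Lambda$.

*Step 4: the sections.* Put

$$\Omega:=\{y\in\Omega_1:g_i(\Psi(y))<\eta\text{ for all }i\}.$$

Then $\Psi(\Omega)$ is a neighborhood of $\mathcal F$. Let $y_0,y_1\in\Omega$ have the same $u$-component, and let $y$ lie on the segment between them. Since $b$ is convex in $v$, we have $y\in\Omega_1$. We first check that $\Psi(y)\in\mathcal F_{2\eta}$.

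By forward invariance, $y_0,y_1\in\mathcal F_\eta$. Hence $y\in\mathcal F_\eta$ by Proposition 6(c). This settles the case $b(y)\le b_0$, in which $\Psi(y)=y$.

Now let $b(y)>b_0$. The derivative of $b$ at $y$ is nonnegative in the direction of one of the endpoints, say $y_1$. Therefore

$$\|y_1-y\|^2\le b(y_1)-b(y)\le1/\Lambda,\qquad\tau(y)\le\tau(y_1).$$

The point $\varphi_{-\tau(y)}(y_1)$ lies on the forward trajectory of $\Psi(y_1)$, so it belongs to $\mathcal F_\eta$. Consequently $g_i(\Psi(y))\le\eta+C\Lambda^{-1/2}\le2\eta$ for large $\Lambda$.

Thus (11) applies along the whole segment. It prevents $g_i\circ\Psi$ from attaining a maximum of value at least $\eta$ at an interior point of the segment. So the segment lies in $\Omega$, and the sections of $\Omega$ are convex.

Finally, let $\theta$ be smooth, convex and nondecreasing, constant on $(-\infty,-\eta]$, and equal to the identity on $[-\eta/2,\infty)$. By (11), conditions (ii) and (iii) of Definition 1 hold. Composing $\theta$ with the rescaling of Proposition 2 gives the function required for the original constraints. □

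These propositions yield our main result.

**THEOREM 1.** *Let the data of (P) be smooth, let Assumptions A1–A3 hold, and let $k$ be the largest index of a K–T point. Then*

$$k\le\nu(P)\le2k+1 .$$

*Moreover, $\nu(P)=0$ if and only if $k=0$ and $\mathcal F$ is connected.*

*Proof.* The lower bound is Proposition 1. The upper bound is trivial if $d\le2k+1$, and otherwise it is Proposition 7.

If $\nu(P)=0$, then $k=0$ and $\mathcal F$ is homeomorphic to a convex set.

Conversely, let $k=0$ and let $\mathcal F$ be connected. Every K–T point is then a sink of any descent field. By Proposition 3(a), the basins of these sinks partition $\mathcal F$ into nonempty, relatively open sets. So $\mathcal K$ is a single point, and Proposition 7 applies with $r=0$. □

Under A1–A3, a K–T point is a strict local minimizer exactly when its index is zero. Hence the last statement concerns the nondegenerate problems covered by [1, Theorem 3]. For general $k$, the conclusion of that theorem is restored by adding $2k+1$ equations.

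**COROLLARY 1.** *Under the hypotheses of Theorem 1, suppose that $d>2k+1$. Then there is a smooth map $u:\mathbb R^n\to\mathbb R^{2k+1}$ with the following property. For each $\bar u\in u(\mathcal F)$, Problem (P) with the additional constraint $u(x)=\bar u$ has exactly one local minimizer, and it has no other K–T point.*

*Proof.* Take $\Psi$ from Proposition 7. Let $u$ be a smooth map that agrees, near $\mathcal F$ in $M$, with the first block of $\Psi^{-1}$. In the variable $v$, the restricted problem is a convex program with a compact feasible set and a strictly convex objective. □

## 5. Sharpness of the Bounds

Recall that $\alpha(k)$ is the number of ones in the binary expansion of $k$.

**THEOREM 2.** *Let $k\ge0$ and $n\ge2k+2$. Consider the smooth problems in $\mathbb R^n$ with one inequality and no equality constraint that satisfy A1–A3 and have largest index $k$. Among them:*

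*(a) there is one with $\nu(P)=k$;*

*(b) if $k\le1$, there is one with $\nu(P)=2k+1$;*

*(c) if $k\ge2$, there is one with $\nu(P)\ge2k+1-\alpha(k)$.*

*Proof.* (a) Minimize $\sum_{i\le k}(x_i^2-1)^2+\sum_{i>k}x_i^2$ over a large ball centered at the origin. All K–T points are interior and nondegenerate, and the largest index is $k$. The problem is convex in $x_{k+1},\dots,x_n$.

(b) For $k=0$, minimize a nonzero linear function over two disjoint closed balls, described by the product of their quadratic defining functions. The feasible set is disconnected, so $\nu(P)=1$.

For $k=1$, let $\mathcal F\subset\mathbb R^n$ be a smooth compact domain made of five disjoint balls and ten disjoint 1-handles, one for each pair of balls. Take a Morse function $f$ that induces this decomposition [16]. It has a minimum of value $0$ in each ball. In the handle joining balls $i$ and $j$, it has a saddle $z_{ij}$ of index one and value $1$, whose two descending trajectories end at the corresponding minima. It has no other stationary point, and it equals $2$ on $\partial\mathcal F$. Extend $f$ with values greater than $2$ outside $\mathcal F$, and put $g:=f-2$. Then A1–A3 hold with $k=1$.

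Suppose that $\nu(P)\le2$, and let $u:\mathcal F\to\mathbb R^2$ be the first block of $\Psi^{-1}$, padded with zeros if necessary. The set $\{f<1\}$ has five components $C_1,\dots,C_5$. Its sections are convex, so the sets $u(C_i)$ are pairwise disjoint. Each $z_{ij}$ is the only minimizer of $f$ on its section. Hence the ten points $u(z_{ij})$ are distinct and lie outside all the sets $u(C_l)$.

The descending trajectories, together with their endpoints, form a copy of the complete graph $K_5$. By the above, $u$ maps any two edges without a common vertex to disjoint subsets of the plane. This contradicts Theorem C, so $\nu(P)=3$.

(c) Write $k=k_1+\dots+k_s$ as a sum of distinct powers of two, so that $s=\alpha(k)<k$. Embed the manifold

$$X:=\mathbb{RP}^{k_1}\times\dots\times\mathbb{RP}^{k_s}$$

smoothly in $\mathbb R^n$. Let $\pi$ be the nearest point projection onto $X$, and let $f_0$ be a Morse function on $X$. For small $\delta>0$, define near the tube $\mathcal F:=\{\operatorname{dist}(\cdot,X)^2\le\delta\}$

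$$f:=f_0\circ\pi+\operatorname{dist}(\cdot,X)^2,\qquad g:=\operatorname{dist}(\cdot,X)^2-\delta .$$

Extend both functions smoothly, with $g>0$ outside $\mathcal F$. The K–T points are the stationary points of $f_0$, with the same indices. So A1–A3 hold, and the largest index is $k$.

Suppose that $\nu(P)\le2k-s$. The first block of $\Psi^{-1}$ then maps $\mathcal F$ onto a compact set $Y\subset\mathbb R^{2k-s}$, with fibers homeomorphic to compact convex sets. The tube $\mathcal F$ retracts by deformation onto $X$. By Theorem D(i), $Y$ and $X$ have the same cohomology modulo 2, with the same Steenrod operations.

Let $x_l\in H^1(X;\mathbb Z_2)$ be the generator coming from the $l$-th factor. The total Steenrod square is multiplicative and sends $x_l$ to $x_l+x_l^2$. Its inverse $\overline{Sq}$ is therefore multiplicative and sends $x_l$ to $x_l+x_l^2+x_l^4+\cdots$. Since each $k_l$ is a power of two,

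$$\overline{Sq}^{\,k-s}(x_1\cdots x_s)=x_1^{k_1}\cdots x_s^{k_s}\ne0 .$$

This contradicts Theorem D(ii), applied with $r=2k-s$ and $i=k-s$. □

We do not settle whether $2k+1$ is attained for $k\ge2$, and we do not treat degenerate K–T points. The coordinates in Theorem 1 are built from all the K–T points, and we give no bound on their conditioning. The theorem tells how small the global part of a decomposition can be made, but finding such a decomposition for a given model remains a separate problem.

## Appendix

We collect here the published results used above.

**THEOREM A** (Smale–Hirsch theory in equal dimensions; see Phillips [17]). *Let $N$ be a smooth manifold of dimension $l\ge1$, without boundary and with no compact component. Every trivialization of $TN$ is homotopic to the differential of an immersion $N\to\mathbb R^l$. Two such immersions are joined by a smooth homotopy of immersions whenever their differentials are homotopic as trivializations.*

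**THEOREM B** (Wilson [18]). *Let $S_0$ be a compact, invariant, asymptotically stable set of a smooth vector field $V_0$. On a neighborhood of $S_0$ there is a smooth function $\beta\ge0$ that vanishes exactly on $S_0$ and satisfies $V_0\beta<0$ outside $S_0$.*

**THEOREM C** (van Kampen–Flores; see [19]). *For every continuous map of $K_5$ into the plane, there are two edges without a common vertex whose images intersect.*

**THEOREM D.** *Let $H^*$ denote Čech cohomology with coefficients in $\mathbb Z_2$.*

*(i)* (Vietoris–Begle; see [20]) *A continuous surjection between compact metric spaces whose fibers are contractible induces an isomorphism on $H^*$.*

*(ii)* (Thom; see [21, Chapter III]) *Let $\overline{Sq}^{\,i}$ be the component of degree $i$ of the inverse of the total Steenrod square. If $Y\subset\mathbb R^r$ is compact and $i>0$, then $\overline{Sq}^{\,i}:H^{r-2i}(Y)\to H^{r-i}(Y)$ is zero.*
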